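# Secret-key agreement on degraded wiretap channels with transmitter side information: unbounded gains over single-letter binning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender who knows the state sequence of a wiretap channel non-causally wishes to share a secret key with the receiver, without public discussion. On physically degraded channels, the best known single-letter rate is still the rate $R^-$ obtained by Khisti in 2010. We give a coding scheme that exceeds it by an unbounded factor on an explicit family of such channels. For every integer $L\ge1$, the family contains a finite channel whose capacity lies between $L-1/L$ and $L$ bits, whereas $R^-\le 3L2^{-L}$.

Two bounds, valid for every finite degraded channel, limit such gains. First, evaluating $R^-$ on blocks of $n$ letters gains at most a factor $n$, and this factor is best possible for each $n$. Second, the capacity is at most $R^-+2\sqrt{\Gamma R^-}$, where $\Gamma$ measures the influence of the input on the eavesdropper's output. The exponent $1/2$ is best possible. The gain persists at high power on a vector Gaussian channel with fading interference and a rate-limited noiseless link.

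## 1. Introduction

Two terminals can obtain a secret key from the noise in a broadcast channel [1] or from correlated observations [2], [3]. A channel whose state is known in advance to the sender [4] offers both resources at once. For this model Khisti [5, Theorem 1] (see also [6]) proposed conveying a quantized version of the state and binning it to form the key. The resulting rate is

$$R^-=\max\{I(U;Y)-I(U;Z):\ I(U;Y)\ge I(U;S)\},\tag{1}$$

where $S$ is the state and $Y,Z$ are the outputs of the receiver and the eavesdropper. Later schemes improve on (1) by adding a layer that the eavesdropper sees better than the receiver does. They give nothing more when the eavesdropper's channel is degraded, so (1) is the natural candidate for the capacity in that case.

In this paper we show that the capacity of a degraded channel can be arbitrarily large while (1) is arbitrarily small. Our scheme does not quantize the state. It forwards state symbols, uncoded, from one channel use to another along a binary tree. The receiver can then retrieve whichever of $k$ ciphertexts it is able to decrypt, at the cost of sending one. We also prove upper bounds for all finite degraded channels. They show that no scheme based on (1) with blocks of length $k$ gains a larger factor than ours. We do not obtain a capacity formula for all degraded channels.

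Among related works, Chen and Vinck [7] study secret messages on degraded channels with state. More general message and key rates appear in [8]–[10]. The inner bound of Bunin et al. [11] contains these rates (that of [9] after a correction), and it is our benchmark. Han and Sasaki [12] prove it optimal when the receiver also knows the state. A two-letter improvement of Marton's broadcast bound was recently found in [13]. We know of no published degraded channel on which (1) is exceeded.

Three ingredients of the construction have precedents.

- The state serves as a one-time pad, as in Chia and El Gamal [14].
- The tree is modelled on the nested random access code that Pawłowski et al. [15] build from non-signaling boxes. Here classical fading channels take the place of the boxes.
- Yao and Jafar [16, Theorem 10] show that fading interference over $\mathbb F_q$ leaves a capacity of only $o(\log q)$. Lemma 2 is a one-bit version of that fact. Its proof, and the proof of its Gaussian analogue, use collision estimates in the spirit of aligned image sets [17].

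## 2. Problem Setup

### 2.1 Channel model

Alphabets are finite except in Sections 3.3 and 6, and $\log$ has base 2. The state $S^n$ is i.i.d. with law $p_S$, and the channel $p(y,z|x,s)$ is memoryless. The channel is *degraded* if $(X,S)\to Y\to Z$ is a Markov chain.

The sender maps $S^n$, possibly at random, to an input $X^n$ and a key $K\in\mathcal K_n$, where $\log|\mathcal K_n|=O(n)$. The receiver computes $\hat K$ from $Y^n$. A rate $R$ is achievable if

$$\Pr(K\ne\hat K)\to0,\qquad \tfrac1nI(K;Z^n)\to0,\qquad \liminf\tfrac1nH(K)\ge R .$$

The capacity $C$ is the supremum of achievable rates.

### 2.2 Known bounds

Define

$$R_n=\tfrac1n\max\{I(U;Y^n)-I(U;Z^n):\ I(U;Y^n)\ge I(U;S^n)\},$$

where the maximum is over $p(u,x^n|s^n)$ with $U\to(X^n,S^n)\to(Y^n,Z^n)$. Thus $R_1=R^-$. Theorem 1 of [5], applied to blocks, and Theorem 2 of [5] give for a degraded channel

$$R_n\le C\le R^+:=\max_{p(x|s)}I(X,S;Y|Z).\tag{2}$$

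The key rate in [11, Theorem 1] is the maximum of

$$I(V;Y|U)-I(V;Z|U)-[I(U;S)-I(U;Y)]^+$$

subject to $I(U,V;Y)\ge I(U,V;S)$. On a degraded channel $I(U;Y)\ge I(U;Z)$, so this expression is at most $I(U,V;Y)-I(U,V;Z)$. Equality holds for constant $U$. Hence **on degraded channels the rate of [11] equals $R^-$**, and its $n$-letter extension equals $R_n$.

### 2.3 Two standard facts

**Fact 1** (the converse step of [4]). Let $U,Y^n,S^n$ have any joint law under which $S_1,\dots,S_n$ are independent. Put $U_i=(U,S^{i-1},Y_{i+1}^n)$. Then

$$I(U;Y^n)-I(U;S^n)\le\sum_{i=1}^n\big[I(U_i;Y_i)-I(U_i;S_i)\big].$$

Indeed, for $\phi_i=I(U,S^i;Y_{i+1}^n)$ the chain rule gives
$$\phi_{i-1}-\phi_i\le I(U_i;Y_i)-I(U_i;S_i)+I(U;S_i|S^{i-1}),$$
and we sum over $i$.

Call $F$ a *noiseless component* if it is a function of $(X,S)$ that can always be computed from $Y$. A constant is one example.

**Fact 2.** If $F$ is a noiseless component, then replacing $U$ by $(U,F^n)$ decreases neither $I(U;Y^n)-I(U;S^n)$ nor $I(U;Y^n)-I(U;Z^n)$.

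Indeed, $I(U;Y^n)$ grows by $H(F^n|U)$, and the subtracted terms grow by at most that amount.

## 3. Main Results

### 3.1 An improved achievable rate

Fix integers $k\ge2$ and $m\ge1$, and a number $\delta\in(0,1)$. Put $L=\lceil\log k\rceil$ and $q=2^{km}$. The channel $\mathsf W(k,m,\delta)$ is defined as follows.

- The state $S=(D,T)$ is uniform on $\mathbb F_q^L\times\mathbb F_q$. We call $D$ the interference and $T$ the pad.
- The input is $X=(F,A)\in\{0,1\}^m\times\mathbb F_q^L$. We call $F$ the link.
- The channel draws $E\sim\mathrm{Bernoulli}(\delta)$ and coefficients $J_1,\dots,J_L$ uniform on $\mathbb F_q\setminus\{0\}$, independently of each other and of $(X,S)$.

With $O_l=A_l+J_lD_l$, $V_l=(J_l,O_l)$ and $V=(V_1,\dots,V_L)$, the outputs are

$$
\begin{aligned}
E=0:&\quad Z=(E,F,V), && Y=Z,\\
E=1:&\quad Z=(E,F,D), && Y=(Z,T).
\end{aligned}
$$

Since $Z$ is a function of $Y$, the channel is degraded.

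**Theorem 1.** *For the channel $\mathsf W(k,m,\delta)$,*

$$(1-\delta)^{k-1}\,\delta km\ \le\ R_k\ \le\ C\ \le\ R^+=\delta km,\tag{3}$$

*whereas*

$$R^-\le\delta\Big(\frac m{1-\delta}+L\Big).\tag{4}$$

*Every rate below the left side of (3) is achievable with $I(K;Z^n)=0$ and with $K$ chosen independently of the state.*

To see where the gain comes from, note that the receiver's only advantage is the pad. It learns the pad at a fraction $\delta$ of the times, and the sender does not know which. Sending ciphertexts over the link therefore yields only $\delta m$ secret bits per use. By (4), no choice of $U$ in (1) does much better when $m$ is large and $\delta$ is small.

Our scheme prepares $k$ ciphertexts of $km$ bits for each block of $k$ uses, although the link has room for only one. If exactly one pad in the block is revealed, the receiver can recover the matching ciphertext. Because $K$ is chosen in advance, the same rates are achievable for secret messages.

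The improvement is already strict for $k=m=2$ and $\delta=0.1$, where $C\ge0.36$ and $R^-<0.323$. It is unbounded in general.

**Corollary 1.** *For every integer $L\ge1$, the degraded channel $\mathsf W(2^L,\,L^3,\,2^{-L}L^{-2})$ satisfies*

$$L-\frac1L\le C\le L,\qquad R^-\le 3L\,2^{-L}.$$

Indeed, here $\delta km=L$ and $(1-\delta)^{k-1}\ge1-k\delta=1-L^{-2}$, while the right side of (4) is at most $3\delta m$.

### 3.2 Upper bounds

The next two results apply to all finite degraded channels. The first determines the largest gain available at a given block length.

**Theorem 2.** *Every finite degraded channel satisfies $R_n\le nR^-$ for all $n\ge1$. For each $n$, the factor $n$ cannot be replaced by a smaller constant.*

On the channels of Corollary 1 we thus have $R_n\le3nL2^{-L}$. So no extension of (1), or of the bound in [11], to a fixed number of letters achieves a fixed positive fraction of capacity on all degraded channels.

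The second result holds for arbitrary codes.

**Theorem 3.** *Let $F$ be any noiseless component of a finite degraded channel, and let*

$$\Gamma=\max_{p(x|s)}I(X;Z|S,F)\le\log|\mathcal X| .$$

*Then*

$$R^-\le C\le R^-+2\sqrt{\Gamma R^-}.\tag{5}$$

*The exponent $1/2$ is best possible. For no $\alpha\in(\frac12,1]$ and $c<\infty$ does $C\le R^-+c\,(\log|\mathcal X|)^{1-\alpha}(R^-)^\alpha$ hold for all finite degraded channels.*

A converse for (1) would need a single auxiliary variable to serve two purposes. The constraint calls for the states at other times, and the objective calls for the eavesdropper's outputs at those times. The quantity $\Gamma$ bounds the cost of each exchange of an output for a state.

The bounds in (5) meet when $\Gamma=0$, that is, when the input affects the eavesdropper only through $F$. This includes degraded sources with a rate-limited one-way public link, where the capacity is known from [18]. They also meet when $R^-=0$.

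### 3.3 Gaussian Case

Keep $k,m,\delta,L,q$, the link $F$ and the switch $E$ as in Section 3.1, and put $Q=q^2$. Define a real channel by the following changes.

- The states $T,D_1,\dots,D_L$ are independent $\mathcal N(0,Q)$.
- Each input $A_l$ has expected average power at most $P=2Q$.
- The $J_l$ are uniform on $[1,2]$, and $O_l=A_l+J_lD_l+N_l$.
- When $E=1$, the outputs contain $\tilde D=D+N'$ and $\tilde T=T+N''$ in place of $D$ and $T$.

All noise components are independent $\mathcal N(0,1)$. In the next two statements $k$ and $\delta$ are fixed and $m\to\infty$, so that $km=\frac12\log Q\to\infty$.

**Proposition 1.** *For this channel, $C\ge(1-\delta)^{k-1}\delta km-O(\log m)$.*

**Proposition 2.** *For this channel, the supremum in (1) over all laws meeting the power constraint, Gaussian or not, is at most $\delta m/(1-\delta)+O(\log m)$.*

For the scalar non-fading model of [5] with $P\ge1$, the rate (1) is within half a bit of capacity. Here the loss grows linearly in $\log P$ whenever $k(1-\delta)^k>1$.

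## 4. The Coding Scheme

### 4.1 Proof of Theorem 1: achievability

#### 4.1.1 Codebook generation

Divide time into blocks of $k$ uses, and send zeros in any leftover uses. In each block, the encoder below maps a word $U^k\in\mathbb F_q^k$ and the states of that block to the channel inputs. This defines a discrete memoryless channel from $U^k$ to $Y^k$.

We use an ordinary channel code for it, and let $K$ be the uniformly chosen message. By Shannon's theorem, every rate below $\frac1kI(U^k;Y^k)$, evaluated for uniform $U^k$, can be decoded reliably.

#### 4.1.2 Encoding

Fix a rooted tree of depth at most $L$ with leaves $1,\dots,k$, in which every internal node has two children. Identify each node with its set of leaves. Give the root level 1, its children level 2, and so on. Internal nodes then have levels in $\{1,\dots,L\}$, and distinct nodes on one level are disjoint. The subscript $(l,j)$ refers to component $l$ at time $j$.

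Label each leaf with a ciphertext,

$$c_{\{i\}}=U_i+T_i .$$

Label an internal node $B$, of level $l$ and with children $B',B''$, by

$$c_B=D_{l,\max B'}+D_{l,\max B''}.\tag{6}$$

For such a node, write $B'=\{j_1<\dots<j_r\}$ and send

$$A_{l,j_1}=c_{B''},\qquad A_{l,j_t}=D_{l,j_{t-1}}\quad(2\le t\le r).\tag{7}$$

Do the same with $B'$ and $B''$ exchanged. No input is assigned twice, and unassigned inputs are set to zero. Finally, send the $km$ bits of the root label as $F_1,\dots,F_k$.

#### 4.1.3 Secret-key generation

Let $\mathcal E_i$ be the event that $E_i=1$ and $E_j=0$ at all other times in the block.

**Lemma 1.** *On $\mathcal E_i$, the receiver can compute $U_i$.*

*Proof.* The receiver knows the root label. Suppose that it knows $c_B$, where $B$ has level $l$ and children $B'\ni i$ and $B''$. We show that it can compute $c_{B'}$.

If $j<j'$ are consecutive elements of either child and $j'\ne i$, then by (7) the receiver observes $J_{l,j'}$ and

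$$O_{l,j'}=D_{l,j}+J_{l,j'}D_{l,j'}.\tag{8}$$

Since $J_{l,j'}\ne0$, each of $D_{l,j}$ and $D_{l,j'}$ determines the other.

The receiver observes $D_{l,i}$ directly. Applying (8) forwards in $B'$ gives $D_{l,\max B'}$. Then (6) gives $D_{l,\max B''}$. Applying (8) backwards in $B''$ gives $D_{l,j}$ for $j=\min B''$. At that time,

$$O_{l,j}-J_{l,j}D_{l,j}=A_{l,j}=c_{B'} .$$

Descending the tree in this way, the receiver obtains $c_{\{i\}}$. It observes $T_i$ and subtracts it. ∎

The events $\mathcal E_i$ are disjoint, are visible to the receiver, and are independent of $U^k$. Each has probability $\delta(1-\delta)^{k-1}$. Therefore

$$\tfrac1kI(U^k;Y^k)\ge\delta(1-\delta)^{k-1}\log q=(1-\delta)^{k-1}\delta km.\tag{9}$$

#### 4.1.4 Secrecy analysis

The sequence $Z^n$ is a fixed function of the leaf labels and of the sequences $D,J,E$. For every codeword, the leaf labels are i.i.d. uniform and independent of those sequences, because the pads are. So the law of $Z^n$ does not depend on the codeword, and $I(K;Z^n)=0$.

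For the same reason, a uniform $U^k$ independent of $S^k$ has $I(U^k;Z^k)=I(U^k;S^k)=0$. It is admissible in the definition of $R_k$, so (9) gives the first inequality in (3).

### 4.2 Proof of Theorem 1: evaluation of the known bounds

We have $I(X,S;Y|Z)=\delta H(T|D,F)\le\delta km$, with equality for a constant input. Together with (2), this completes (3). For (4) we need the following lemma.

**Lemma 2.** *Let $(U,A,D)$ have any joint law with $D$ uniform, and let $J$ be independent of it. Then $I(U;V)\le I(U;D)+L$.*

*Proof.* Apply Fact 1 to the components of $V$ and $D$. The coefficient $J_l$ is independent of $(U,D^{l-1},V_{l+1}^L,A_l,D_l)$, so it suffices to treat $L=1$. Since $H(O|J)\le\log q=H(D)$,

$$I(U;V)-I(U;D)\le H(D|U)-H(O|J,U).$$

Condition on $U=u$ for the rest of the proof, and let $(A',D')$ be an independent copy of $(A,D)$. If $D'\ne d$, at most one value of $J$ solves $A'+JD'=a+Jd$. Hence

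$$\mathbb E[p(O|J)\mid A=a,D=d]=\Pr(A'+JD'=a+Jd)\le p(d)+\frac{1-p(d)}{q-1}.$$

By Jensen's inequality,

$$H(D)-H(O|J)=\mathbb E\log\frac{p(O|J)}{p(D)}\le\log\sum_{d\in\mathbb F_q}\Big[p(d)+\frac{1-p(d)}{q-1}\Big]=1.$$

Averaging over $u$ finishes the proof. ∎

Now let $U$ be admissible in (1). By Fact 2 we may assume that $F$ is a function of $U$. Since $E$ is independent of $(U,X,S,J)$,

$$
\begin{aligned}
I(U;S)\le I(U;Y)&=H(F)+(1-\delta)I(U;V|F)+\delta I(U;S|F)\\
&\le m+(1-\delta)I(U;V)+\delta I(U;S).
\end{aligned}
$$

Thus $I(U;S)\le m/(1-\delta)+I(U;V)$. It follows that

$$
\begin{aligned}
I(U;Y)-I(U;Z)&=\delta I(U;T|D,F)\le\delta I(U;T|D)\\
&\le\delta\Big(\frac m{1-\delta}+I(U;V)-I(U;D)\Big).
\end{aligned}\tag{10}
$$

Lemma 2 now gives (4). ∎

## 5. Upper Bounds

### 5.1 A single-letterization lemma

On a degraded channel, replacing $Y$ by $(Y,Z)$ changes none of the mutual informations in $R_n$. We may therefore assume that $Z$ is a function of $Y$. For $\varepsilon\ge0$ let

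$$\rho(\varepsilon)=\max\{I(U;Y|Z):\ I(U;Y)-I(U;S)\ge-\varepsilon\}.$$

By the support lemma [19, Appendix C], it suffices to let $U$ take $|\mathcal X||\mathcal S|+1$ values. Compactness and continuity then give $\rho(\varepsilon)\to\rho(0)=R^-$ as $\varepsilon\to0$.

**Lemma 3.** *Suppose that $U\to(X^n,S^n)\to(Y^n,Z^n)$ and $I(U;Y^n)-I(U;S^n)\ge-n\varepsilon$. Put $w=\frac1n[I(U;Y^n)-I(U;Z^n)]$. Then*

$$w\le n\rho(\varepsilon)\qquad\text{and}\qquad w\le\lambda\rho(\varepsilon)+\frac\Gamma{\lambda-1}\quad\text{for all }\lambda>1 .$$

*Proof.* By Fact 2, assume that $F^n$ is a function of $U$. Let $\langle\cdot\rangle$ denote the average over all $n!$ relabelings of the time indices. For $0\le a\le b\le n-1$ define

$$f(a,b)=\big\langle I(U,S^a,Z_{a+1}^b,Y_{b+2}^n\,;\,Y_{b+1}\mid Z_{b+1})\big\rangle,\qquad g(b)=f(0,b).$$

Among the $n-1$ times other than $b+1$, the first argument contains $a$ states, $b-a$ eavesdropper outputs, and receiver outputs at the rest. After averaging, only these counts matter. Since $Z_j$ is a function of $Y_j$, the quantity $f(a,b)$ is nonincreasing in $b$.

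*Step 1: the objective.* For every labeling,

$$nw=I(U;Y^n|Z^n)=\sum_{b=0}^{n-1}I(U;Y_{b+1}\mid Z^{b+1},Y_{b+2}^n).$$

Moving $(Z^b,Y_{b+2}^n)$ into the first argument and averaging gives

$$nw\le\sum_{b=0}^{n-1}g(b).\tag{11}$$

*Step 2: the constraint.* Fix a labeling. Let $U_i=(U,S^{i-1},Y_{i+1}^n)$, let $\tau$ be an independent uniform time index, and put $U^*=(\tau,U_\tau)$. The state $S_\tau$ has law $p_S$ and is independent of $\tau$. Memorylessness gives $U^*\to(X_\tau,S_\tau)\to(Y_\tau,Z_\tau)$.

By Fact 1, $I(U^*;Y_\tau)-I(U^*;S_\tau)\ge-\varepsilon$. Hence

$$\frac1n\sum_iI(U_i;Y_i|Z_i)\le I(U^*;Y_\tau|Z_\tau)\le\rho(\varepsilon).$$

Averaging over labelings,

$$\sum_{a=0}^{n-1}f(a,a)\le n\rho(\varepsilon).\tag{12}$$

Monotonicity, (11) and (12) give $w\le g(0)=f(0,0)\le n\rho(\varepsilon)$, which is the first claim.

*Step 3: exchanging outputs for states.* Let $a\le c\le n-1$. Adjoin $S^a$ to the first argument of $g(c)$ and apply the chain rule. This gives

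$$g(c)\le f(a,c)+\big\langle I(Z^a;Y_{c+1}\mid U,S^a,Z_{a+1}^n,Y_{c+2}^n)\big\rangle .$$

For each labeling, the last terms are nonnegative, and their sum over $c=a,\dots,n-1$ is

$$
\begin{aligned}
I(Z^a;Y_{a+1}^n\mid U,S^a,Z_{a+1}^n)
&\le H(Z^a|S^a,F^a)-H(Z^a|X^a,S^a,U,Y_{a+1}^n)\\
&\le\sum_{i=1}^a\big[H(Z_i|S_i,F_i)-H(Z_i|X_i,S_i)\big]\le a\Gamma .
\end{aligned}
$$

The second line uses memorylessness. Sum the bound on $g(c)$ over $c=a,\dots,b$, and use $g(c)\ge g(b)$ and $f(a,c)\le f(a,a)$. We obtain

$$g(b)\le f(a,a)+\frac{a\Gamma}{b-a+1}.\tag{13}$$

*Step 4: summation.* For each integer $0\le a<n/\lambda$, take $b=\lfloor\lambda a\rfloor$ in (13). The last term is zero for $a=0$. For the other values of $a$, of which there are fewer than $n/\lambda$, it is at most $\Gamma/(\lambda-1)$. Since $g$ is nonnegative and nonincreasing, (11) and (12) give

$$nw\le\int_0^ng(\lfloor t\rfloor)\,dt\le\lambda\sum_{0\le a<n/\lambda}g(\lfloor\lambda a\rfloor)\le\lambda n\rho(\varepsilon)+\frac{n\Gamma}{\lambda-1}.$$

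This is the second claim. ∎

### 5.2 Proof of Theorem 2

The first claim of Lemma 3, with $\varepsilon=0$, gives $R_n\le nR^-$. Sharpness is trivial for $n=1$. For $n\ge2$, take $\mathsf W(n,m,\delta)$. Then $R^-\ge R_n/n>0$, and Theorem 1 gives

$$\frac{R_n}{R^-}\ge n\,(1-\delta)^n\,\frac m{m+\lceil\log n\rceil}.$$

The right side tends to $n$ as $\delta\to0$ and $m\to\infty$. ∎

### 5.3 Proof of Theorem 3

Consider codes achieving a rate $R$. Fano's inequality gives $H(K|Y^n)\le n\varepsilon_n$ with $\varepsilon_n\to0$. Together with the secrecy condition, this gives

$$I(K;Y^n)-I(K;S^n)\ge-n\varepsilon_n,\qquad I(K;Y^n)-I(K;Z^n)\ge nR-o(n).$$

Apply the second claim of Lemma 3 with $U=K$ and let $n\to\infty$. Then $R\le\lambda R^-+\Gamma/(\lambda-1)$ for every $\lambda>1$. The infimum of the right side is $R^-+2\sqrt{\Gamma R^-}$, which with (2) proves (5).

For the channels of Corollary 1, $\log|\mathcal X|=m+Lkm\le2L^42^L$. If $\frac12<\alpha\le1$, then

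$$R^-+c\,(\log|\mathcal X|)^{1-\alpha}(R^-)^\alpha\le3L2^{-L}+c\,(2L^42^L)^{1-\alpha}(3L2^{-L})^\alpha .$$

This tends to zero as $L\to\infty$, while $C\to\infty$. ∎

## 6. Gaussian Case

Implied constants in this section may depend on $k$ and $\delta$.

### 6.1 Proof of Proposition 1

Let $\Phi$ be the standard normal distribution function, and put $\theta(t)=\lfloor q\,\Phi(t/q)\rfloor$. Then $\theta(T)$ is uniform on $\{0,\dots,q-1\}$, and $|\theta(t)-\theta(t')|\le|t-t'|+1$.

Use the scheme of Section 4.1 with $U_i\in\{0,\dots,q-1\}$ and leaf labels

$$c_{\{i\}}=(U_i+\theta(T_i))\bmod q .$$

Equations (6) and (7) are now read over the reals. Every input has second moment at most $2Q$, for every codeword. To send the root label, divide $[-mq,mq]$ into $q$ intervals of length $2m$ and send the index of the nearest one over the link. The secrecy argument of Section 4.1.4 is unchanged, with the noise sequences adjoined to $D,J,E$.

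Let $\mathcal G$ be the event that the root label lies in $[-mq,mq]$ and that all noises in the block have magnitude at most $m$. The root label is $\mathcal N(0,2q^2)$, so $\Pr(\mathcal G^c)=O(e^{-m^2/4})$. Also, $\mathcal G$ is independent of $E_1,\dots,E_k$.

On $\mathcal E_i$, run the procedure of Lemma 1 on the noisy observations. It uses $O(1)$ subtractions, and $O(1)$ multiplications and divisions by numbers in $[1,2]$. On $\mathcal G$ it therefore finds $c_{\{i\}}$ to within $O(m)$, while $\theta(\tilde T_i)$ is within $m+1$ of $\theta(T_i)$. So the receiver can form a list of $O(m)$ values that contains $U_i$ on $\mathcal G$. Fano's inequality for lists gives

$$H(U_i\mid Y^k,\mathcal E_i)\le1+O(\log m)+\Pr(\mathcal G^c)\,km=O(\log m).$$

Thus (9) holds with a loss of $O(\log m)$. The coding theorem for memoryless channels with finite input alphabet completes the proof. ∎

### 6.2 Proof of Proposition 2

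By data processing, an admissible $U$ satisfies $I(U;\tilde D,\tilde T)\le I(U;S)\le I(U;Y)<\infty$. The derivation of (10) therefore applies with $(\tilde D,\tilde T)$ in place of $(D,T)$. It remains to show that

$$I(U;V)-I(U;\tilde D)\le O(\log m)$$

uniformly over the choice of $U$ and the input.

Apply Fact 1 to the components of $V$ and $\tilde D$. All its terms are finite, because of the additive noises and the power constraint. This reduces the claim to a single component, with $(J,N,N')$ independent of $(U,A,D)$.

Put $\sigma^2=Q+1$. Since $\mathbb E[O^2|J]\le(2+\sqrt2)^2Q+1\le16\sigma^2$, we have $h(O|J)-h(\tilde D)\le2$. Hence

$$I(U;V)-I(U;\tilde D)\le2+\mathbb E\log\frac{p(O|J,U)}{p(\tilde D|U)}.\tag{14}$$

Given $U=u$, let $(A',D')$ be an independent copy of $(A,D)$. Then $p(o|j,u)=\mathbb E\,\varphi(o-A'-jD')$, where $\varphi$ is the standard normal density. For all real $\beta$ and $\gamma$,

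$$\int_1^2\varphi(\beta+j\gamma)\,dj\le\min\Big(1,\frac1{|\gamma|}\Big)\le\frac2{1+|\gamma|}.$$

Use this with $\gamma=D-D'$, together with $1+|\tilde D-D'|\le(1+|N'|)(1+|D-D'|)$. This gives

$$\mathbb E\big[p(O|J,U)\mid U,A,D,N'\big]\le2(1+|N'|)\,r_U(\tilde D),$$

where $r_u(t)=\mathbb E\big[(1+|t-D'|)^{-1}\mid U=u\big]$.

Let $\omega(t)=(1+t^2/\sigma^2)^{-1}$. Then

$$
\mathbb E\left[\frac{p(O|J,U)\,\omega(\tilde D)}{2(1+|N'|)\,p(\tilde D|U)}\right]
\le\mathbb E\int r_U(t)\,\omega(t)\,dt
\le\sup_d\int\frac{\omega(t)\,dt}{1+|t-d|}
\le2\ln(1+\sigma)+\pi .
$$

For the last step, use $\omega\le1$ where $|t-d|\le\sigma$, and $\int\omega=\pi\sigma$ elsewhere.

By Jensen's inequality, each of $\mathbb E\log(1+|N'|)$ and $\mathbb E\log(1/\omega(\tilde D))$ is at most 1. One more application of Jensen's inequality bounds the right side of (14) by

$$5+\log\big(2\ln(1+\sigma)+\pi\big).$$

Since $\ln(1+\sigma)=O(m)$, this is $O(\log m)$. ∎
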